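# On the price of symmetric preconditioners and the lowest noise floor of stochastic gradient on quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strongly convex quadratic with additive gradient noise, stochastic gradient with a suitable constant preconditioner converges linearly to a noise floor. We determine how low this floor can be when the Hessian $H$ and the noise covariance $S$ are known. At a given asymptotic rate, the best symmetric preconditioner is Newton's, whose floor is proportional to Takeuchi's trace $\operatorname{Tr}(H^{-1}S)$. Over all preconditioners, the infimum replaces this trace by exactly $\frac1d\big(\operatorname{Tr}(H^{-1}S)^{1/2}\big)^2$, which can be $d$ times smaller in dimension $d$. Requiring that noiseless steps never increase the loss costs a factor of at most 6. Under that requirement and for rank-one noise, the best floor is Newton's multiplied by the smallest zero of the $d$-th Laguerre polynomial. We also determine, up to universal constants, how much of the gain remains after a large but finite number of updates.

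## 1 Introduction

A standard model for the last phase of training is the minimization over $\mathbb R^d$ of

$$f(\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H\succ0 .$$

We observe gradients $g_t=\nabla f(\theta_t)+\epsilon_t$, where the $\epsilon_t$ are i.i.d. with mean zero and covariance $S\neq0$. Preconditioned stochastic gradient is the iteration

$$\theta_{t+1}=\theta_t-Mg_t ,$$

with the stepsize absorbed in $M$. We write $\Delta_t=f(\theta_t)$.

Thomas et al. (2020) used this model to study how noise and curvature interact. For a positive definite $M$, their Proposition 2 gives a guarantee of the form

$$\mathbb E[\Delta_t]\le r^{2t}\Delta_0+\Phi. \tag{1}$$

Their Propositions 4 and 5 compute the limit of $\mathbb E[\Delta_t]$, without and with momentum, when the matrices involved are simultaneously diagonalizable. How far can this limit be lowered by a better $M$ without slowing convergence? And does a lower limit save updates?

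Earlier work suggests that nothing beats $M\propto H^{-1}$. With stepsizes of order $1/t$, this choice minimizes the asymptotic covariance among all gain matrices (Benveniste et al., 1990), and averaging matches it (Polyak and Juditsky, 1992). Vary et al. (2026) show that other positive definite preconditioners can lose a condition number. For constant steps, the tradeoff between rate and noise has been studied for symmetric preconditioners (Zhang et al., 2019; Scott et al., 2025) and for momentum with scalar coefficients (Aybat et al., 2020; Van Scoy and Lessard, 2021; Mohammadi et al., 2022). To our knowledge, the optimal tradeoff over all matrices $M$ was not known.

We allow $M$ to depend on both $H$ and $S$. Our contributions are as follows:

- We find the exact infimum of the floor at each asymptotic rate, over all preconditioners and over all linear time-invariant methods with a given memory. Newton's method is an optimal preconditioner if and only if $S\propto H$.
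- We show that the gain survives, up to a factor 6, when noiseless steps may not increase the loss. For rank-one noise we solve this constrained problem exactly.
- We find the smallest $\Phi$ in (1). For $r\ge5/6$ we also find, up to constants, the smallest $\Phi$ when the first term carries a prefactor.
- We find the order of the best worst-case loss after $n$ updates when the logarithmic signal-to-noise ratio is large but $o(n)$, with exact constants on both sides of a transition.
- With Gaussian noise and an isotropic Gaussian initial error, we show that stable time-varying symmetric preconditioners lose a factor of up to $(\kappa+1)^2/4\kappa$, where $\kappa$ is the condition number of $H$. This factor is sharp.

## 2 Preconditioners: definitions and a conservation law

We work with the error $e_t=H^{1/2}(\theta_t-\theta^*)$ and the matrices

$$A=I-H^{1/2}MH^{1/2},\qquad N=H^{-1/2}SH^{-1/2}.$$

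Every real matrix $A$ comes from exactly one $M$. The iteration becomes $e_{t+1}=Ae_t-(I-A)\xi_t$, where $\xi_t$ has covariance $N$. Hence

$$\mathbb E[\Delta_n]=\tfrac12\|A^ne_0\|^2+\tfrac12\operatorname{Tr}(NQ_n),\qquad Q_n=\sum_{t<n}(A^t-A^{t+1})^\top(A^t-A^{t+1}). \tag{2}$$

Norms are Euclidean or spectral throughout.

The **rate** of $M$ is the spectral radius of $A$. If it is less than 1, then $Q_n$ increases to a limit $Q=Q(A)$, and the **floor** of $M$ is $\frac12\operatorname{Tr}(NQ)$. To a rate $r\in[0,1)$ we associate

$$w=\frac{1+r}{1-r}.$$

We call $M$ a **descent** preconditioner if a noiseless step never increases $f$. Equivalently, $\|A\|\le1$, or $M+M^\top\succeq M^\top HM$. Every symmetric $M$ with rate less than 1 is a descent preconditioner.

Two numbers summarize the interplay between noise and curvature:

$$\tau=\operatorname{Tr}N=\operatorname{Tr}(H^{-1}S),\qquad \varphi=\frac1d\big(\operatorname{Tr}N^{1/2}\big)^2 .$$

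The first is the trace in the criterion of Takeuchi (1976). We have $\tau/d\le\varphi\le\tau$. The left inequality is an equality exactly when $S$ has rank one, and the right one exactly when $S\propto H$.

### 2.1 The total averaging window is conserved

Newton's method $M=(1-r)H^{-1}$ has $Q=I/w$, so it averages about $w$ gradients in every direction. More generally, the eigenvalues of $Q^{-1}$ can be read as lengths of averaging windows.

**Proposition 1 (Conservation law).** *If the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A$ have modulus at most $r<1$, then $Q\succ0$ and*

$$\operatorname{Tr}(Q^{-1})=\sum_j\frac{1+\lambda_j}{1-\lambda_j}\le dw .$$

*Conversely, every $W\succ0$ with trace $dw$ equals $Q(A)^{-1}$ for a real matrix $A$ whose only eigenvalue is $r$.*

Proofs are deferred to Appendix A.

For a symmetric preconditioner, the rate bounds each window by $w$. For a general one it bounds only their sum, so quiet directions can give part of their window to noisy ones.

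The converse uses a basis in which a symmetric matrix has constant diagonal. This device appears in the design of filters with minimal roundoff noise (Mullis and Roberts, 1976) and of non-reversible diffusions (Lelièvre et al., 2013). That non-normal dynamics can retain more memory than normal ones is known in neuroscience (Ganguli et al., 2008; Goldman, 2009).

### 2.2 Newton's method does not minimize the floor

**Example 1 (Two dimensions).** Take $H=I$, $S=\operatorname{diag}(9,1)$ and

$$M=\begin{pmatrix}3/4&-\sqrt3/4\\ \sqrt3/12&5/4\end{pmatrix}.$$

Then $A^2=0$, $\|A\|<1$ and $Q=\operatorname{diag}(2/3,2)$. This descent preconditioner has rate 0 and floor 4, whereas Newton's method has rate 0 and floor 5. So even when $H$ and $S$ commute, it helps to choose an $M$ that is not diagonal in their eigenbasis.

## 3 The noise floor at a given rate

### 3.1 Symmetric and arbitrary preconditioners

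Let $\Phi_{\rm sym}(r)$, $\Phi_{\rm desc}(r)$ and $\Phi_{\rm all}(r)$ be the infima of the floor over symmetric, descent and arbitrary preconditioners of rate at most $r$.

**Proposition 2 (Lowest floor).** *For every $r\in[0,1)$,*

$$\Phi_{\rm sym}(r)=\frac{\tau}{2w},\qquad \Phi_{\rm all}(r)=\frac{\varphi}{2w}.$$

*Newton's method attains the first infimum. The second is attained if $S\succ0$.*

The gain requires knowing the geometry of the noise. Fix $M$ of rate at most $r$ and rotate $N$ uniformly at random. The average floor is $\tau\operatorname{Tr}(Q)/2d$. This is at least $\tau/2w$, because $\operatorname{Tr}Q\ge d^2/\operatorname{Tr}Q^{-1}\ge d/w$.

### 3.2 Descent preconditioners

A non-normal iteration can increase the loss for a long time before it converges. The next result shows that the gain does not depend on this. Let $x_k$ be the smallest zero of the Laguerre polynomial of degree $k$, so that $x_1=1$ and $x_2=2-\sqrt2$. It is classical (Szegő, 1975) that

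$$kx_k\to j_0^2/4=1.445\ldots, \tag{3}$$

where $j_0$ is the first positive zero of the Bessel function $J_0$.

**Proposition 3 (Lowest floor under descent).** *For every $r\in[0,1)$,*

$$\frac{\max\{\varphi,\,x_d\tau\}}{2w}\le\Phi_{\rm desc}(r)\le\frac{6\varphi}{2w}.$$

*If $S$ has rank one, then $\Phi_{\rm desc}(r)=x_d\tau/2w$, and the infimum is attained.*

The construction attaches a chain of quiet directions to each noisy one, like the feedforward integrator of Goldman (2009). At $r=0$, the lower bound is an extremal property of the shift among nilpotent contractions, in the spirit of Haagerup and de la Harpe (1992). For $r>0$ the eigenvalues may be distinct and complex. We handle this by removing them one at a time in a random order.

### 3.3 Momentum and other linear methods

Consider a method with a state $s_t\in\mathbb R^m$, where $m\ge d$. It queries the gradient at $C's_t$, updates $s_{t+1}=Es_t-Gg_t$, and outputs $Cs_t$. The four matrices are constant and otherwise arbitrary. Its rate is the spectral radius of $E-GHC'$, and its floor is the limiting expected loss of the output. We call it **consistent** if, without noise, its output converges to $\theta^*$ for every $\theta^*$.

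**Proposition 4 (Lowest floor with memory).** *The infimum of the floor over consistent methods with $m$ state variables and rate at most $r<1$ is $\dfrac dm\cdot\dfrac{\varphi}{2w}$.*

Momentum has $m=2d$. Even with matrix coefficients, it therefore improves on $\Phi_{\rm all}$ by a factor of at most 2.

### 3.4 Guarantees that hold at every step

The rate is an asymptotic notion. To account for transients, fix $\Gamma\ge1$ and let $\Phi(r,\Gamma)$ be the infimum of those $\Phi$ for which some $M$ satisfies

$$\mathbb E[\Delta_t]\le\Gamma r^{2t}\Delta_0+\Phi\qquad\text{for all }t\text{ and all }\theta_0. \tag{4}$$

**Proposition 5 (Rate, prefactor and floor).** *For every $r\in[0,1)$ we have $\Phi(r,1)=\tau/2w$. For $r\in[5/6,1)$ and $\Gamma\ge1$,*

$$\frac{1-r}{12}\Big(\varphi+\frac{\tau}{1+\log\Gamma}\Big)\le\Phi(r,\Gamma)\le3(1-r)\Big(\varphi+\frac{\tau}{1+\log\Gamma}\Big).$$

*A descent preconditioner achieves the upper bound.*

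Takeuchi's trace is thus the exact limit of guarantees of the form (1), for symmetric and non-symmetric $M$ alike. A prefactor $\Gamma$ lowers the floor by a factor of order $1+\log\Gamma$, until the limit of Proposition 2 is reached.

## 4 A finite number of updates

### 4.1 Constant preconditioners

For a budget of $n$ updates and a bound $D>0$ on the initial loss, let

$$R=\inf_M\ \sup_{\Delta_0\le D}\mathbb E[\Delta_n],\qquad \Lambda=\log\frac{nD}{\tau}.$$

A subscript on $R$ indicates the class in which $M$ ranges. The natural benchmark is $\tau/2n$. This is the loss of Newton's method with stepsizes $1/t$, and the Cramér–Rao value for Gaussian noise.

**Proposition 6 (Best loss after $n$ updates).** *Consider any sequence of problems $(d,H,S,D,n)$ with $\Lambda\to\infty$ and $\Lambda/n\to0$.*

*(a) $R_{\rm sym}\sim\dfrac{\tau\Lambda}{8n}$.*

*(b) Both $R_{\rm all}$ and $R_{\rm desc}$ lie between $\frac1{10}-o(1)$ and $6+o(1)$ times $\dfrac{\tau+\varphi\Lambda}{n}$.*

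*(c) If $\varphi\Lambda/\tau\to0$, then $R_{\rm all}\sim\dfrac{\tau}{2n}$ and $R_{\rm desc}\sim\dfrac{j_0^2}{4}\cdot\dfrac{\tau}{2n}$.*

*(d) If $\varphi\Lambda/\tau\to\infty$, then $R_{\rm all}\sim\dfrac{\varphi\Lambda}{8n}$.*

In this regime, a constant preconditioner comes within a constant factor of the benchmark if and only if $\varphi\Lambda=O(\tau)$. A symmetric one never does.

Part (c) applies whenever $S$ has rank $o(d/\Lambda)$. The last iterate then reaches the benchmark with neither averaging nor decreasing stepsizes, and insisting on descent costs a factor $1.445\ldots$

Part (d) applies to every fixed problem as $n\to\infty$. The fewest updates that guarantee a loss $\varepsilon\to0$ are therefore asymptotic to

$$\frac{\tau\log(1/\varepsilon)}{8\varepsilon}\ \text{ for symmetric }M,\qquad \frac{\varphi\log(1/\varepsilon)}{8\varepsilon}\ \text{ for arbitrary }M.$$

**Example 2 (Power-law spectra).** Thomas et al. (2020) experiment with a diagonal Hessian $H_{ii}=i^2$, $d=20$ and $S\propto H^\beta$. In their experiment, Newton's method deteriorates as $\beta$ decreases when the target loss is small. Here

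$$\frac{\tau}{\varphi}=\frac{d\sum_i i^{2\beta-2}}{\big(\sum_i i^{\beta-1}\big)^2},$$

and Table 1 shows that the same settings benefit most from dropping symmetry.

| | $\beta=1$ | $\beta=0$ | $\beta=-1$ |
|---|---|---|---|
| $d=20$ | 1 | 2.47 | 8.50 |
| $d\to\infty$ | 1 | $\sim\pi^2d/(6\log^2d)$ | $\sim2d/5$ |

*Table 1: The factor $\tau/\varphi$ saved on the floor and, as $\varepsilon\to0$, on the number of updates.*

### 4.2 Limitations of symmetric schedules

Decreasing stepsizes remove the logarithm in Proposition 6(a). Symmetry has a second cost, which they do not remove. A **stable symmetric schedule** is a deterministic sequence of symmetric preconditioners with $0\preceq M_t\preceq2H^{-1}$. It may output any fixed convex combination of its iterates.

**Proposition 7 (Price of symmetry for schedules).** *Assume that the noise is Gaussian and that $\theta^*-\theta_0\sim\mathcal N(0,I)$, independently of the noise. Fix $n\ge1$ and $\kappa\ge1$, and let $K=(\kappa+1)^2/4\kappa$.*

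*(a) If $H$ has condition number at most $\kappa$, some stable symmetric schedule of length $n$ has expected loss at most $K$ times that of the best algorithm using $n$ gradients.*

*(b) For every $K'<K$, there is such a problem with $d=2$ on which every stable symmetric schedule of length $n$ has expected loss at least $K'$ times that of one constant preconditioner.*

Here $K$ is the Kantorovich constant. It plays a similar role in the comparison of ordinary and generalized least squares (Bloomfield and Watson, 1975).

## 5 Conclusion and open questions

On noisy quadratics, Takeuchi's trace is the exact limit for constant symmetric preconditioners and for guarantees without a prefactor. Once both restrictions are lifted, the limit is set by the trace of the square root of $H^{-1}S$. The two limits agree only when noise and curvature are proportional.

Our constructions need $H$ and $S$ and assume additive noise. They show what is possible and are not proposed as practical optimizers. We do not know whether the gain can be obtained with estimated matrices, or far from a minimum of a non-quadratic loss. Two exact values also remain open: $\Phi_{\rm desc}$ for general $S$, and the constant in Proposition 6 when $\varphi\Lambda$ and $\tau$ have the same order.

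## References

- Aybat, N. S., Fallah, A., Gürbüzbalaban, M., and Ozdaglar, A. (2020). Robust accelerated gradient methods for smooth strongly convex functions. *SIAM J. Optim.*
- Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
- Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika.*
- Ganguli, S., Huh, D., and Sompolinsky, H. (2008). Memory traces in dynamical systems. *PNAS.*
- Goldman, M. S. (2009). Memory without feedback in a neural network. *Neuron.*
- Haagerup, U. and de la Harpe, P. (1992). The numerical radius of a nilpotent operator on a Hilbert space. *Proc. AMS.*
- Lelièvre, T., Nier, F., and Pavliotis, G. A. (2013). Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.*
- Li, J.-R. and White, J. (2002). Low rank solution of Lyapunov equations. *SIAM J. Matrix Anal. Appl.*
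- Mohammadi, H., Razaviyayn, M., and Jovanović, M. R. (2022). Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.
- Mullis, C. T. and Roberts, R. A. (1976). Synthesis of minimum roundoff noise fixed point digital filters. *IEEE Trans. Circuits Syst.*
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Scott, M., Xu, T., Tang, Z., Pichette-Emmons, A., Ye, Q., Saad, Y., and Xi, Y. (2025). Design criteria for SGD preconditioners: local conditioning, noise floors, and basin stability. arXiv:2511.19716.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. AMS.
- Takeuchi, K. (1976). The distribution of information statistics and the criterion of goodness of fit of models. *Mathematical Science.*
- Thomas, V., Pedregosa, F., van Merriënboer, B., Manzagol, P.-A., Bengio, Y., and Le Roux, N. (2020). On the interplay between noise and curvature and its effect on optimization and generalization. *AISTATS.* arXiv:1906.07774.
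- Van Scoy, B. and Lessard, L. (2021). The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.
- Vary, S., Farghly, T., Kuzborskij, I., and Rebeschini, P. (2026). On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989.
- Zhang, G., Li, L., Nado, Z., Martens, J., Sachdeva, S., Dahl, G. E., Shallue, C. J., and Grosse, R. (2019). Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. arXiv:1907.04164.

## A Proofs

### A.1 Preliminaries

The Cayley transform $L=L(A)=(I+A)(I-A)^{-1}$ is a bijection from real matrices of spectral radius less than 1 to real matrices whose eigenvalues have positive real part. For every symmetric $X$,

$$(I-A)^\top(L^\top X+XL)(I-A)=2(X-A^\top XA). \tag{5}$$

Taking $X=I$ shows that $\|A\|\le1$ if and only if $L+L^\top\succeq0$.

By definition, $Q-A^\top QA=(I-A)^\top(I-A)\succ0$. Hence $Q\succ0$ and $\|A^t\|^2\le\operatorname{cond}(Q)$ for all $t$. By (5), $Q$ solves a Lyapunov equation, whose solution is unique:

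$$L^\top Q+QL=2I,\qquad Q=2\int_0^\infty e^{-sL^\top}e^{-sL}\,ds. \tag{6}$$

**Changing the rate.** For a nilpotent $B$, put $B_r=(rI+B)(I+rB)^{-1}$. Its only eigenvalue is $r$, and $L(B_r)=wL(B)$. Therefore

$$Q(B_r)=Q(B)/w,\qquad\text{and}\quad\|B_r\|\le1\ \text{ if }\ \|B\|\le1. \tag{7}$$

**Finite horizons.** If $\delta=\|A^n\|<1$, then

$$Q_n\succeq\frac{(1-\delta)^2}{n}I,\qquad Q_n\succeq(1-\delta^2)Q. \tag{8}$$

The first inequality follows from Cauchy–Schwarz, since the $n$ vectors $(A^t-A^{t+1})e$ sum to $e-A^ne$. For the second, split the series for $e^\top Qe$ into consecutive groups of $n$ terms. Group number $l\ge0$ is at most $\delta^{2l}e^\top Q_ne$.

### A.2 Proofs of Propositions 1 and 2

**Proposition 1.** Multiply (6) by $Q^{-1}$ and take traces. This gives $\operatorname{Tr}Q^{-1}=\operatorname{Tr}L$, and each eigenvalue of $L$ has modulus at most $w$.

For the converse, (7) reduces the claim to $r=0$ and $\operatorname{Tr}W=d$. Since $W-I$ has trace zero, its quadratic form vanishes at some unit vector. Induction on the orthogonal complement gives an orthonormal basis in which $W$ has unit diagonal.

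In that basis, let $L_0$ be the lower triangular matrix with $L_0+L_0^\top=2W$. Its only eigenvalue is 1. The matrix $L=W^{1/2}L_0W^{-1/2}$ satisfies $L^\top W^{-1}+W^{-1}L=2I$. So $B=(L-I)(L+I)^{-1}$ is nilpotent and $Q(B)=W^{-1}$. ∎

**Proposition 2.** Suppose first that $\|A\|\le r$, so that $\|L\|\le w$. If $v$ is a unit eigenvector of $Q$ with eigenvalue $q$, then (6) gives $1=q\,v^\top Lv\le qw$. Thus

$$\|A\|\le r\quad\Longrightarrow\quad Q\succeq I/w. \tag{9}$$

For symmetric $M$, the rate equals $\|A\|$, and $A=rI$ gives equality in (9). This proves the first formula.

For arbitrary $M$, Cauchy–Schwarz and Proposition 1 give

$$d\varphi=\big(\operatorname{Tr}(N^{1/2}Q^{1/2}Q^{-1/2})\big)^2\le\operatorname{Tr}(NQ)\operatorname{Tr}(Q^{-1})\le dw\operatorname{Tr}(NQ).$$

If $N\succ0$, choosing $W\propto N^{1/2}$ in Proposition 1 gives equality. Otherwise choose $W\propto N^{1/2}+\eta I$ and let $\eta\to0$. ∎

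### A.3 The lower bound in Proposition 3

The bound $\varphi/2w$ follows from Proposition 2. It remains to prove the following.

**Lemma 1.** *If a $d\times d$ matrix $A$ has $\|A\|\le1$ and spectral radius at most $r<1$, then $Q(A)\succeq(x_d/w)I$.*

*Proof.* Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $L$, with multiplicity and in any order. Their real parts $a_j$ lie in $(0,w]$. Fix a unit vector $e$ and define

$$T_j=(L-\mu_jI)(L+\bar\mu_jI)^{-1},\qquad y_0=e,\qquad y_j=T_jy_{j-1}.$$

The matrices $T_j$ commute, and $y_d=0$ by the Cayley–Hamilton theorem.

*Step 1: a telescoping identity.* This identity also underlies the ADI method for Lyapunov equations (Li and White, 2002). Put $z=(L+\bar\mu_jI)^{-1}y_{j-1}$ and $L'=L-i\operatorname{Im}(\mu_j)I$. Then $y_{j-1}=(L'+a_jI)z$ and $y_j=(L'-a_jI)z$. For every real symmetric $X$,

$$y_{j-1}^*Xy_{j-1}-y_j^*Xy_j=2a_j\,z^*(L^\top X+XL)z.$$

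This computation holds for any complex vector in place of $y_{j-1}$. With $X=I$, it shows that $\|T_j\|\le1$. With $X=Q$, the right side equals $4a_j\|z\|^2=\|y_{j-1}-y_j\|^2/a_j$. Summing over $j$ gives

$$w\,e^\top Qe\ge\sum_{t=0}^{d-1}\|y_t-y_{t+1}\|^2. \tag{10}$$

*Step 2: a random order.* The left side of (10) does not depend on the order of the eigenvalues. Draw that order uniformly at random and set

$$b_t=\mathbb E\|y_t\|^2,\qquad c_t=\mathbb E\operatorname{Re}\langle y_t,y_{t+1}\rangle.$$

Then $b_0=1$ and $b_d=c_{d-1}=0$. Let $p_t=b_t-b_{t+1}$ for $t\le d-1$, and $q_t=c_t-c_{t+1}$ for $t\le d-2$.

Fix $t\le d-2$ and $\gamma>0$. We have

$$T_{t+2}(y_t-\gamma y_{t+1})=y'_{t+1}-\gamma y'_{t+2},$$

where $y'$ is the sequence obtained by swapping positions $t+1$ and $t+2$ in the order. The sequence $y'$ has the same law as $y$, and $\|T_{t+2}\|\le1$. Taking expected squared norms gives $p_t-2\gamma q_t+\gamma^2p_{t+1}\ge0$, that is,

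$$2q_t\le p_t/\gamma+\gamma p_{t+1}. \tag{11}$$

*Step 3: the choice of multipliers.* Let $\psi_t$ be the value at $x_d$ of the Laguerre polynomial of degree $t$. These polynomials equal 1 at the origin and have positive, interlacing zeros. Hence $\psi_0,\dots,\psi_{d-1}>0$ and $\psi_d=0$. Their recurrence reads

$$(2t+1)\psi_t-(t+1)\psi_{t+1}-t\psi_{t-1}=x_d\psi_t. \tag{12}$$

Summation by parts shows that the expectation of the right side of (10) is

$$\sum_{t=0}^{d-1}(b_t+b_{t+1}-2c_t)=\sum_{t=0}^{d-1}(2t+1)p_t-2\sum_{t=0}^{d-2}(t+1)q_t.$$

Apply (11) with $\gamma=\psi_t/\psi_{t+1}$. Since $\psi_d=0$, the last expression is at least

$$\sum_{t=0}^{d-1}p_t\,\frac{(2t+1)\psi_t-(t+1)\psi_{t+1}-t\psi_{t-1}}{\psi_t}=x_d\sum_{t=0}^{d-1}p_t=x_d.\qquad∎$$

### A.4 Chains, and the upper bounds in Proposition 3

Let $Z_k$ be the shift $(z_0,\dots,z_{k-1})\mapsto(z_1,\dots,z_{k-1},0)$. It is a nilpotent contraction. With the convention $z_k=0$,

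$$z^\top Q(Z_k)z=\sum_{t=0}^{k-1}(t+1)(z_t-z_{t+1})^2\ge x_k\|z\|^2, \tag{13}$$

where the inequality is Lemma 1. By (12) with $d=k$, the vector $(\psi_0,\dots,\psi_{k-1})$ gives equality. Testing (13) on $z_t=k-t$ gives

$$x_k\le\frac{3}{2k+1}. \tag{14}$$

Suppose that $N=\tau vv^\top$ with $\|v\|=1$. Choose an orthogonal conjugate $B$ of $Z_d$ such that $v^\top Q(B)v=x_d$. By (7), $B_r$ is a contraction with rate $r$ and floor $x_d\tau/2w$. This settles the rank-one case.

For general $N$, let $v_i$ be orthonormal eigenvectors with eigenvalues $\nu_i$, and put

$$u_i=\frac{d\sqrt{\nu_i}}{\operatorname{Tr}N^{1/2}},\qquad\text{so that}\quad\sum_iu_i=d,\quad\nu_i=\frac{\varphi u_i^2}{d}.$$

For a nilpotent $B$ and $\beta>0$, let $Q^\beta(B)$ be the solution of (6) with $L=L(B)+\beta I$. The integral formula shows that $Q^\beta(B)\preceq Q(B)$. If $\|B\|\le1$, then $\|e^{-sL(B)}\|\le1$ for $s\ge0$, so also $Q^\beta(B)\preceq I/\beta$.

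**Lemma 2.** *Let $k\in\{1,2,\dots,\infty\}$, with $x_\infty=0$. There is an orthogonal direct sum $B$ of rotated shifts, each of size at most $k$, such that for all $\beta\ge2/3$,*

$$\operatorname{Tr}\big(NQ^\beta(B)\big)\le x_k\tau+3\varphi.$$

*Proof.* Call $i$ a *head* if $u_i\ge2$. Give each head a block of size $k_i=\min\{k,1+\lfloor u_i/2\rfloor\}$, spanned by $v_i$ and by $k_i-1$ eigenvectors that are not heads. Since $k_i\le u_i$, these sizes sum to at most $d$, so the blocks can be chosen disjoint.

On the block of head $i$, let $B$ be a rotated shift with $v_i^\top Q(B)v_i=x_{k_i}$. On each remaining eigenvector let $B=0$. We bound each term $\nu_i\,v_i^\top Q^\beta(B)v_i$ of the trace:

- A head with $k_i=k$ contributes at most $x_k\nu_i$.
- Any other head has $k_i\ge u_i/2$. By (14), it contributes at most $3\nu_i/u_i=3\varphi u_i/d$.
- Any other index has $u_i<2$ and contributes at most $\frac32\nu_i\le3\varphi u_i/d$.

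Summing proves the lemma. ∎

To finish Proposition 3, take $k=\infty$ and define $A$ by $L(A)=\frac w2(L(B)+I)$. Then $A$ is a contraction whose only eigenvalue is $r$, and $Q(A)=\frac2wQ^1(B)$. Its floor is at most $6\varphi/2w$. ∎

We will also use the *lazy version* $A=(1-\alpha)I+\alpha B$ of a matrix with $B^k=0$, for $\alpha\in(0,1)$. It satisfies $L(A)=(L(B)+(1-\alpha)I)/\alpha$. This identity and the binomial theorem give

$$Q(A)=\alpha Q^{1-\alpha}(B),\qquad\|A^t\|\le\Pr[\operatorname{Bin}(t,\alpha)<k]\cdot\max_{j\ge0}\|B^j\|. \tag{15}$$

If $B$ is a contraction, so is $A$.

### A.5 Proof of Proposition 4

In this proof, set $A=E-GHC'$, $V=H^{1/2}C$ and $U=(I-A)^{-1}GH^{1/2}$. The state obeys

$$s_{t+1}=As_t+GH\theta^*-(I-A)U\xi_t.$$

Consistency therefore means $VU=I$. For $\eta\ge0$, let

$$P_\eta=\sum_{t\ge0}(A^t-A^{t+1})^\top(V^\top V+\eta I)(A^t-A^{t+1}).$$

The floor is $\frac12\operatorname{Tr}(NU^\top P_0U)$. For $\eta>0$ we have $P_\eta\succ0$, and (5) gives $L^\top P_\eta+P_\eta L=2(V^\top V+\eta I)$. Hence $\operatorname{Tr}(VP_\eta^{-1}V^\top)\le\operatorname{Tr}L\le mw$. By Cauchy–Schwarz,

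$$d\varphi=\big(\operatorname{Tr}(VUN^{1/2})\big)^2\le mw\operatorname{Tr}(NU^\top P_\eta U).$$

Letting $\eta\to0$ proves the lower bound.

For the converse, append $m-d$ coordinates with unit curvature, minimizer zero and no noise. The method can compute their gradients itself. The enlarged problem has the same $\operatorname{Tr}N^{1/2}$, and its loss dominates $f$. Proposition 2 in dimension $m$ gives floors arbitrarily close to $d\varphi/2mw$. ∎

### A.6 Proof of Proposition 5

By (2) and scaling of $e_0$, the guarantee (4) holds if and only if $\|A^t\|^2\le\Gamma r^{2t}$ for all $t$ and the floor is at most $\Phi$. The case $\Gamma=1$ then follows from (9), with equality for $A=rI$.

**Lower bound.** The rate is at most $r$, so Proposition 2 gives $4\Phi\ge(1-r)\varphi$. Now let $n=\lceil\log(4\Gamma)/(2(1-r))\rceil$. Then $\|A^n\|\le1/2$ and $n(1-r)\le1+\log\Gamma$. By (8),

$$8\Phi\ge\frac\tau n\ge\frac{(1-r)\tau}{1+\log\Gamma}.$$

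Adding the two inequalities gives the claim.

**Upper bound.** Apply Lemma 2 with $k=1+\lfloor\log_4\Gamma\rfloor$, and take the lazy version with $\alpha=2(1-r)\le1/3$. By (15) and Markov's inequality,

$$\|A^t\|\le2^{k-1}\,\mathbb E\,2^{-\operatorname{Bin}(t,\alpha)}=2^{k-1}r^t\le\sqrt\Gamma\,r^t.$$

The floor is at most $(1-r)(x_k\tau+3\varphi)$. Finally, (14) gives $x_k\le3/(1+\log\Gamma)$. ∎

### A.7 Proof of Proposition 6

Write $\delta=\|A^n\|$. By (2), the worst-case loss of $M$ is

$$\frac\tau n\,e^{\Lambda}\delta^2+\frac12\operatorname{Tr}(NQ_n).$$

We call these two terms the bias and the variance. The variance is at most the floor. Below, $\eta\in(0,1/4)$ is fixed while we take the limit along the sequence, and is then sent to 0.

**Upper bound in (a).** The choice $A=e^{-\Lambda/2n}I$ belongs to all three classes. Its bias is $\tau/n$, and its floor is $\frac\tau2\tanh(\Lambda/4n)\le\tau\Lambda/8n$.

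**Lower bounds, except the Bessel constant.** By the previous paragraph, we need only consider $M$ with loss at most $\tau\Lambda/n$. For these, $\delta^2\le\Lambda e^{-\Lambda}\to0$. Their rate $r$ is at most $\delta^{1/n}$, so uniformly over such $M$,

$$\frac1w\ge\tanh\frac{\Lambda-\log\Lambda}{4n}\sim\frac{\Lambda}{4n}.$$

By (8), the variance is at least $1-o(1)$ times the floor. Proposition 2 then gives

$$R_{\rm sym}\ge(1-o(1))\frac{\tau\Lambda}{8n},\qquad R_{\rm all}\ge(1-o(1))\frac{\varphi\Lambda}{8n}.$$

The first inequality in (8) also gives $R_{\rm all}\ge(1-o(1))\tau/2n$. The lower bound in (b) follows, because $\max\{\tau/2,\varphi\Lambda/8\}\ge(\tau+\varphi\Lambda)/10$.

**Lower bound for descent in (c).** Let $\|A\|\le1$, with $\delta\to0$ as above, and fix a unit vector $e$. Put $F=(I-A^\top A)^{1/2}$ and $z_t=FA^te$. Telescoping gives $\|y\|^2=\sum_{s\ge0}\|FA^sy\|^2$ for every $y$. Consequently,

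$$\sum_t\|z_t\|^2=1,\qquad\sum_{t\ge n}\|z_t\|^2\le\delta^2,\qquad e^\top Qe=\mathcal E(z):=\sum_{t\ge0}(t+1)\|z_t-z_{t+1}\|^2.$$

Let $n'=n+\lceil\eta n\rceil$. Let $\chi_t$ equal 1 for $t\le n$, equal 0 for $t\ge n'$, and be affine in between. Then

$$\chi_tz_t-\chi_{t+1}z_{t+1}=\chi_{t+1}(z_t-z_{t+1})+(\chi_t-\chi_{t+1})z_t.$$

Apply (13) to each coordinate of $\chi z$, and then the triangle inequality:

$$\sqrt{x_{n'}(1-\delta^2)}\le\sqrt{\mathcal E(\chi z)}\le\sqrt{\mathcal E(z)}+\frac{\delta\sqrt{n'}}{\eta n}.$$

By (3), $n\,e^\top Qe\ge j_0^2/(4(1+\eta))-o(1)$, uniformly in $e$ and $A$. Together with (8), this proves the bound.

**Upper bound in (b).** We use the Chernoff bound

$$\Pr[\operatorname{Bin}(n,\alpha)<k]\le\exp\Big(-\frac{(n\alpha-k)^2}{2n\alpha}\Big),\qquad n\alpha\ge k.$$

Apply Lemma 2 with $k=\lceil\Lambda\rceil$, and take the lazy version with $\alpha=4k/n\to0$. This is a descent preconditioner with $\delta\le e^{-k}$, so its bias is $o(\tau/n)$. By (14) and (15), its floor is at most $(3\tau+6k\varphi)/n$.

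**Upper bounds in (c).** Choose integers $k$ with $k/\Lambda\to\infty$, $k/n\to0$ and $k\varphi/\tau\to0$. Apply Lemma 2, and take the lazy version with $\alpha=(1+\eta)k/n$. Then $\delta\le e^{-\eta^2k/4}$, so the bias is $o(\tau/n)$. The floor is at most

$$\frac{(1+\eta)(kx_k\tau+3k\varphi)}{2n}\sim(1+\eta)\,\frac{j_0^2}{4}\cdot\frac{\tau}{2n}.$$

This proves the claim for descent preconditioners.

For arbitrary preconditioners, we modify the blocks of size exactly $k$. On each of them, replace the shift by the nilpotent matrix of Proposition 1 for which $W$ has eigenvalue $(1-\eta)k$ on the head and $\eta k/(k-1)$ on the other eigenvectors. Now $\|B^j\|^2\le k/\eta$ for all $j$, so the bias is still $o(\tau/n)$.

The indices that are not heads have $\sum\nu_i\le2\varphi$. Using $Q^\beta(B)\preceq Q(B)$ on the modified blocks, the floor is at most

$$\frac\alpha2\Big(\frac{\tau}{(1-\eta)k}+\frac{2\varphi}{\eta}+3\varphi\Big)\sim\frac{1+\eta}{1-\eta}\cdot\frac{\tau}{2n}.$$

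**Upper bound in (d).** Choose integers $h$ and $k$ with $\tau/\varphi=o(h)$, $h=o(k)$ and $k=o(\Lambda)$. Sort the numbers $\bar u_i=\min\{u_i,h\}$ in decreasing order, and deal them cyclically into $m=\max\{1,\lfloor d/k\rfloor\}$ blocks. Each block has size at most $2k$.

If $m=1$, the mean of the $\bar u_i$ is at most 1. Otherwise each block has size at least $\lfloor d/m\rfloor\ge k$. Its sum is at most $h+d/m$, because each entry after the first is at most the average of the $m$ consecutive entries ending with it. In both cases, the mean of $\bar u_i+\eta$ over each block is eventually at most $1+2\eta$.

On each block, apply Proposition 1 with $r=0$ and $W\propto\operatorname{diag}(\bar u_i+\eta)$. The direct sum $B$ satisfies $B^{2k}=0$ and $\|B^j\|^2\le1+h/\eta$ for all $j$. Moreover,

$$\operatorname{Tr}\big(NQ(B)\big)\le(1+2\eta)\sum_i\frac{\nu_i}{\bar u_i+\eta}\le(1+2\eta)\Big(\varphi+\frac\tau h\Big)\sim(1+2\eta)\varphi.$$

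Take $A=B_r$ with

$$1-r=\frac{1+\eta}{1-2\eta}\cdot\frac{\Lambda}{2n}.$$

By (7), its floor is at most $(1+O(\eta)+o(1))\,\varphi\Lambda/8n$.

It remains to bound the bias. We have $A^n=\sum_{j<2k}\gamma_jB^j$, where the $\gamma_j$ are the Taylor coefficients of $\big(\frac{r+z}{1+rz}\big)^n$ at 0. On the circle $|z|=\eta$,

$$\Big|\frac{r+z}{1+rz}\Big|\le\frac{r+\eta}{1+r\eta}\le1-(1-2\eta)(1-r).$$

Cauchy's estimate therefore gives

$$\delta\le2k\,\eta^{-2k}\sqrt{1+h/\eta}\;e^{-(1+\eta)\Lambda/2}=e^{-(1+\eta)\Lambda/2+o(\Lambda)}.$$

The bias is $o(\tau/n)$, which is negligible since $\tau=o(\varphi\Lambda)$. ∎

### A.8 Proof of Proposition 7

**(a)** Here $e_0\sim\mathcal N(0,H)$. Since $e_t-e_0$ is known to the algorithm, each gradient carries the same information as $e_0+\xi_t$. If $N\succ0$, the smallest expected loss of any algorithm is thus half the trace of the posterior covariance $P=(H^{-1}+nN^{-1})^{-1}$.

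Work in an eigenbasis of $N$. The Kantorovich inequality states that $(v^\top Hv)(v^\top H^{-1}v)\le K$ for every unit vector $v$. Combined with $P_{ii}\ge1/(P^{-1})_{ii}$, it gives

$$P_{ii}\ge\frac{1}{K/H_{ii}+n/\nu_i}\ge\frac1K\cdot\frac{\nu_i}{n+\nu_i/H_{ii}}.$$

The resulting bound extends to singular $N$ by continuity, since $P=H-H(H+N/n)^{-1}H$.

At step $t=1,\dots,n$, let $H^{1/2}M_tH^{1/2}$ be diagonal with entries $1/(t+\nu_i/H_{ii})\in(0,1]$. This is a stable symmetric schedule. With $c=\nu_i/H_{ii}$, coordinate $i$ of its final error is $(c\,e_{0,i}-\sum_t\xi_{t,i})/(n+c)$. Its variance is $\nu_i/(n+c)\le KP_{ii}$.

**(b)** Take $H=\operatorname{diag}(1,\kappa)$, $v=(1,1)^\top/\sqrt2$ and $N=\sigma^2vv^\top$. The matrix

$$A=\frac{vv^\top H^{-1}}{v^\top H^{-1}v}$$

satisfies $A^2=A$ and $(I-A)v=0$, so it injects no noise. For every $\sigma$ and every $n\ge1$, its expected loss is $\frac12\operatorname{Tr}(AHA^\top)=\kappa/(\kappa+1)$.

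The output of a stable symmetric schedule has error $\Psi e_0-\sum_tG_t\xi_t$, with $\|\Psi\|\le1$ and $\sum_tG_t=I-\Psi$. These properties hold for each iterate by induction, and convex combinations preserve them. By Cauchy–Schwarz, the expected loss is at least

$$\min_{\|\Psi\|\le1}\Big\{\frac12\operatorname{Tr}(\Psi H\Psi^\top)+\frac{\sigma^2}{2n}\|v-\Psi v\|^2\Big\}.$$

This minimum stays bounded as $\sigma\to\infty$, since $\Psi=I$ is allowed. So every limit point of the minimizers satisfies $\Psi v=v$. Such a contraction also satisfies $\Psi^\top v=v$, because $\|\Psi^\top v-v\|^2\le2-2v^\top\Psi v=0$. Hence $\operatorname{Tr}(\Psi H\Psi^\top)\ge v^\top Hv$.

By compactness, the lower limit of the minimum is at least $\frac12v^\top Hv=(\kappa+1)/4$. Dividing by $\kappa/(\kappa+1)$ gives $K$. ∎
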